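\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eqd}{\overset{d}{=}}

\title{A Short Proof of an Order-Statistic Characterization\\
of the Exponential Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{aleksic2026} showed that, for $1\le j<k<(n+j)/2<n$, a distributional
identity linking the order statistics $X_{(k-j;n)}$ and $X_{(k;n)}$
characterizes the exponential distribution among the distributions on
$(0,\infty)$ whose density is positive at zero and is given by its Maclaurin
series. We give a short, self-contained proof under the same assumptions. It
compares a single asymptotic coefficient of Laplace transforms, and needs
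neither Stirling numbers nor an induction on derivatives.
\end{abstract}

\section{Introduction}

Many characterizations of the exponential distribution $\mathcal{E}(\lambda)$
are converses of the Sukhatme--R\'enyi representation. This says that the $k$th
order statistic of an exponential sample $X_1,\dots,X_n$ satisfies
\begin{equation}\label{renyi}
X_{(k;n)}\eqd\sum_{q=n-k+1}^{n}\frac{X_q}{q},\qquad 1\le k\le n
\end{equation}
\citep[see][p.~73]{arnold2008}. \citet{ahsanullah1972} obtained a converse
that assumes \eqref{renyi} for every $k$. \citet{huang1974} needed only two
adjacent values of $k$, and found that one value does not suffice without
further assumptions.

One such assumption is analyticity of the density. \citet{arnold2013} used it
for samples of size two, recovering the density from its derivatives at zero.
Their method was carried over to the median of three observations by
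\citet{obradovic2015}, to sample maxima by \citet{chakraborty2013} and
\citet{yanev2016}, and to general order statistics by \citet{milosevic2016}.
Recently, \citet{aleksic2026} applied it to order statistics whose ranks differ
by $j$, with the following result.

\begin{theorem}[\citealp{aleksic2026}]\label{main}
Let $\mathcal{F}$ be the class of continuous distribution functions $F$ with
$F(0)=0$ whose density $f$ satisfies $f(0)>0$ and equals the sum of its
Maclaurin series at every $x>0$. Fix integers $j,k,n$ with
$1\le j<k<(n+j)/2<n$. Suppose that $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are
independent with common distribution function $F\in\mathcal{F}$, and that the
order statistics of $X_1,\dots,X_n$ satisfy
\begin{equation}\label{hyp}
X_{(k-j;n)}+\sum_{i=1}^{j}\frac{X_{0i}}{n-k+i}\eqd X_{(k;n)}.
\end{equation}
Then $F(x)=1-e^{-\lambda x}$, $x\ge0$, for some $\lambda>0$.
\end{theorem}

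The original proof, which is the only one we know of, differentiates the
densities in \eqref{hyp} repeatedly and shows by induction that
$f^{(q)}(0)=(-1)^qf(0)^{q+1}$. Most of its length goes into writing out the
recursion for these derivatives and checking, through identities for Stirling
numbers of the second kind, that the exponential values satisfy it.

Both steps can be avoided, because \eqref{renyi} already shows that the
exponential distribution solves \eqref{hyp}. We take Laplace transforms in
\eqref{hyp} and divide by the same equation for the exponential distribution.
To leading order, the quotient depends only on the first Maclaurin coefficient
at which the two distributions differ, and a one-line inequality shows that
there is no such coefficient.

Comparison with a known solution is an established idea. It underlies the
method of \citet{kakosyan1984}, and \citet{rastegar2022} use it in a related
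characterization, for the derivatives of a characteristic function at zero.
\citet{okamura2026} compares sums and maxima through the leading behaviour of
their distribution functions at zero. Our final inequality is a shortened form
of Lemma~9 of \citet{aleksic2026}, and is proved here in full. The contribution
of this note is the direct reduction of Theorem~\ref{main} to that inequality,
by means of Lemma~\ref{ratio} below.

Section~\ref{sec:proof} contains the proof. Section~\ref{sec:conclusion}
applies the same argument to two other identities.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Subsection~\ref{sec:prelim} recalls standard facts,
Subsection~\ref{sec:aux} derives the one expansion that we need, and
Subsection~\ref{sec:main} deduces the theorem. Throughout, $u\sim v$ means
$u/v\to1$.

\subsection{Preliminaries}\label{sec:prelim}

For $1\le r\le N$, the $r$th order statistic of a sample of size $N$ from $F$
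has distribution function $B(F(x))$, where
\begin{equation}\label{beta}
B(u)=r\binom{N}{r}\int_0^u v^{r-1}(1-v)^{N-r}\,dv
\end{equation}
\citep[see][Ch.~2]{arnold2008}. By Fubini's theorem, the Laplace transform of
a random variable $Z\ge0$ is
\begin{equation}\label{laplace}
\mathrm{E}\,e^{-sZ}=s\int_0^\infty e^{-sx}\,\mathrm{P}(Z\le x)\,dx,\qquad s>0.
\end{equation}
We also use the simplest form of Watson's lemma.

\begin{lemma}[cf.\ \citealp{olver1974}, Ch.~3]\label{watson}
Let $h$ be bounded and measurable on $(0,\infty)$, with $h(x)\sim bx^p$ as
$x\to0+$, where $b\ne0$ and $p$ is a positive integer. Then
\[
s\int_0^\infty e^{-sx}h(x)\,dx\sim b\,p!\,s^{-p},\qquad s\to\infty.
\]
\end{lemma}

\begin{proof}
The assumptions give a constant $K$ with $|h(x)|\le Kx^p$ for all $x>0$. By
dominated convergence,
\[
s^{p+1}\int_0^\infty e^{-sx}h(x)\,dx=\int_0^\infty e^{-t}s^ph(t/s)\,dt
\longrightarrow b\int_0^\infty e^{-t}t^p\,dt=b\,p!.\qedhere
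\]
\end{proof}

\subsection{Auxiliary result}\label{sec:aux}

Put $G(x)=1-e^{-x}$ for $x\ge0$. Let $X_{(r;N)}$ and $Y_{(r;N)}$ be order
statistics of samples from $F$ and $G$, respectively, and define
\[
R_{r,N}(s)=\frac{\mathrm{E}\,e^{-sX_{(r;N)}}}{\mathrm{E}\,e^{-sY_{(r;N)}}},
\qquad s>0.
\]

\begin{lemma}\label{ratio}
Let $F$ be a distribution function with $F(0)=0$. Suppose that, for some
$c\ne0$ and some integer $m\ge1$,
\begin{equation}\label{first}
F(x)-G(x)\sim\frac{c\,x^{m+1}}{(m+1)!},\qquad x\to0+.
\end{equation}
Then, for $1\le r\le N$,
\[
R_{r,N}(s)=1+c\binom{r+m}{m+1}s^{-m}+o(s^{-m}),\qquad s\to\infty.
\]
\end{lemma}

\begin{proof}
By \eqref{beta}, $B(u)\sim\binom Nr u^r$ and $B'(u)\sim r\binom Nr u^{r-1}$ as
$u\to0+$. As $x\to0+$, both $F(x)$ and $G(x)$ are asymptotic to $x$, and hence
so is any point between them. Using the mean value theorem for the first
relation, we get
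\[
B(F(x))-B(G(x))\sim r\binom Nr\frac{c\,x^{r+m}}{(m+1)!},
\qquad B(G(x))\sim\binom Nr x^r.
\]
Apply Lemma~\ref{watson} to these two bounded functions. In view of
\eqref{laplace},
\[
R_{r,N}(s)-1
=\frac{\mathrm{E}\,e^{-sX_{(r;N)}}-\mathrm{E}\,e^{-sY_{(r;N)}}}
      {\mathrm{E}\,e^{-sY_{(r;N)}}}
\sim\frac{c\,r\,(r+m)!}{(m+1)!\,r!}\,s^{-m}
=c\binom{r+m}{m+1}s^{-m}.\qedhere
\]
\end{proof}

\subsection{Proof of the main statement}\label{sec:main}

\begin{proof}
Multiplying all the variables by $f(0)$ preserves both \eqref{hyp} and the
class $\mathcal{F}$, so we may assume that $f(0)=1$. Suppose that $F\ne G$. On
$[0,\infty)$ the function $F-G$ is then the sum of a nonzero power series whose
constant and linear terms vanish. Its first nonzero term gives \eqref{first}
with some $c\ne0$ and $m\ge1$.

By \eqref{renyi}, applied with ranks $k$ and $k-j$, the identity \eqref{hyp}
also holds for $G$. Take Laplace transforms in \eqref{hyp} for $F$ and for $G$,
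and divide the first equation by the second. By independence,
\[
R_{k,n}(s)=R_{k-j,n}(s)\prod_{i=1}^{j}R_{1,1}\Bigl(\frac{s}{n-k+i}\Bigr).
\]
Expand each factor by Lemma~\ref{ratio}, compare the coefficients of $s^{-m}$,
and cancel $c$. This gives
\begin{equation}\label{balance}
\binom{k+m}{m+1}-\binom{k-j+m}{m+1}=\sum_{i=1}^{j}(n-k+i)^m.
\end{equation}
On the other hand, Pascal's rule shows that for every integer $r\ge1$,
\begin{equation}\label{bound}
\binom{r+m}{m+1}-\binom{r-1+m}{m+1}=\binom{r+m-1}{m}
=\frac r1\cdot\frac{r+1}{2}\cdots\frac{r+m-1}{m}\le r^m,
\end{equation}
since each of the $m$ fractions is at most $r$. Summing over
$r=k-j+1,\dots,k$, and using the assumption $k<(n+j)/2$ in the form $k-j<n-k$,
we obtain
\[
\binom{k+m}{m+1}-\binom{k-j+m}{m+1}\le\sum_{i=1}^{j}(k-j+i)^m
<\sum_{i=1}^{j}(n-k+i)^m.
\]
This contradicts \eqref{balance}. Hence $F=G$.
\end{proof}

\begin{remark}
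The derivation of \eqref{balance} is valid for all $1\le j<k\le n$. In this
range, therefore, the conclusion of Theorem~\ref{main} holds whenever
\eqref{balance} fails for every integer $m\ge1$. This is exactly the weaker
condition $C_1\ne0$ in the remark that follows the proof of
\citet{aleksic2026}: their $(n-k)!\,C_1$, with $r=m-1$, is the right-hand side
of \eqref{balance} minus the left-hand side.
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

Lemma~\ref{ratio} can be applied in the same way to other identities between
sums of independent, positively scaled order statistics that hold for the
exponential distribution. For example, let $F\in\mathcal{F}$ be
non-exponential and let $1<k<n$. The argument above shows that:
\begin{itemize}
\item the identity $X_{(k-1;n-1)}+X_n/n\eqd X_{(k;n)}$ would force
$\binom{k+m-1}{m}=n^m$ for some $m\ge1$, whereas \eqref{bound} bounds the
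left-hand side by $k^m$;
\item the identity \eqref{renyi}, for this one value of $k$, would force
$\binom{k+m}{m+1}=\sum_{i=1}^{k}(n-k+i)^m$ for some $m\ge1$, whereas
\eqref{bound} bounds the left-hand side by $\sum_{i=1}^{k}i^m$.
\end{itemize}
This recovers two characterizations of \citet{milosevic2016} in the case
$f(0)>0$ and $1<k<n$.

The method leaves the question undecided when \eqref{balance} has a solution
$m\ge1$. This happens on the boundary $k=(n+j)/2$, which Theorem~\ref{main}
excludes and where $m=1$ is a solution. Deciding whether \eqref{hyp} has
non-exponential solutions in $\mathcal{F}$ there would require a further
argument.

\begin{thebibliography}{99}

\bibitem[Ahsanullah and Rahman(1972)]{ahsanullah1972}
M.~Ahsanullah and M.~Rahman.
A characterization of the exponential distribution.
\emph{Journal of Applied Probability}, 9(2):457--461, 1972.

\bibitem[Aleksi\'c et~al.(2026)]{aleksic2026}
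D.~G. Aleksi\'c, D.~D\v{z}ami\'c, B.~Milo\v{s}evi\'c, and M.~Obradovi\'c.
Extending an order-statistic characterization of the exponential distribution.
arXiv:2607.13302, 2026.

\bibitem[Arnold et~al.(2008)]{arnold2008}
B.~C. Arnold, N.~Balakrishnan, and H.~N. Nagaraja.
\emph{A First Course in Order Statistics}. SIAM, Philadelphia, 2008.

\bibitem[Arnold and Villase\~nor(2013)]{arnold2013}
B.~C. Arnold and J.~A. Villase\~nor.
Exponential characterizations motivated by the structure of order statistics
in samples of size two.
\emph{Statistics \& Probability Letters}, 83(2):596--601, 2013.

\bibitem[Chakraborty and Yanev(2013)]{chakraborty2013}
S.~Chakraborty and G.~P. Yanev.
Characterization of exponential distribution through equidistribution
conditions for consecutive maxima.
\emph{Journal of Statistics Applications \& Probability}, 2(3):237--242, 2013.

\bibitem[Huang(1974)]{huang1974}
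J.~S. Huang.
On a theorem of Ahsanullah and Rahman.
\emph{Journal of Applied Probability}, 11(1):216--218, 1974.

\bibitem[Kakosyan et~al.(1984)]{kakosyan1984}
A.~V. Kakosyan, L.~B. Klebanov, and J.~A. Melamed.
\emph{Characterization of Distributions by the Method of Intensively Monotone
Operators}. Lecture Notes in Mathematics 1088. Springer, Berlin, 1984.

\bibitem[Milo\v{s}evi\'c and Obradovi\'c(2016)]{milosevic2016}
B.~Milo\v{s}evi\'c and M.~Obradovi\'c.
Some characterizations of the exponential distribution based on order
statistics.
\emph{Applicable Analysis and Discrete Mathematics}, 10:394--407, 2016.

\bibitem[Obradovi\'c(2015)]{obradovic2015}
M.~Obradovi\'c.
Three characterizations of exponential distribution involving median of sample
of size three.
\emph{Journal of Statistical Theory and Applications}, 14(3):257--264, 2015.

\bibitem[Okamura(2026)]{okamura2026}
K.~Okamura.
A remark on the comparison of the sum and the maximum of positive random
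variables. arXiv:2604.10395, 2026.

\bibitem[Olver(1974)]{olver1974}
F.~W.~J. Olver.
\emph{Asymptotics and Special Functions}. Academic Press, New York, 1974.

\bibitem[Rastegar and Roitershtein(2022)]{rastegar2022}
R.~Rastegar and A.~Roitershtein.
On a characterization of exponential and double exponential distributions.
arXiv:2203.10495, 2022.

\bibitem[Yanev and Chakraborty(2016)]{yanev2016}
G.~P. Yanev and S.~Chakraborty.
A characterization of exponential distribution and the Sukhatme--R\'enyi
decomposition of exponential maxima.
\emph{Statistics \& Probability Letters}, 110:94--102, 2016.

\end{thebibliography}

\end{document}
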